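# On the Cost of Accuracy in Top-Difference Rank Aggregation: Hardness, Exponents, and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aveni, Crippa and Principi gave an approximation scheme for aggregating $m$ rankings of $n$ candidates under weighted top-difference distances. It requires a growth condition on the menu weights and a bounded ratio between candidate weights, and the exponent of $n$ in its running time is a truncation depth $g(1/\epsilon)+O(1)$. We show that for geometric menu weights this exponent is optimal: the Strong Exponential Time Hypothesis excludes time $n^{(1-\delta)g(1/\epsilon)}(nm/\epsilon)^{O(1)}$, even with equal candidate weights. Conversely, under the same growth condition, we attain time $n^{g(1/\epsilon)}(nm/\epsilon)^{O(1)}$ for arbitrary nonnegative candidate weights. Our reduction applies to every polynomial-time computable sequence of nonnegative menu weights that is positive on pairs. It makes exact aggregation NP-hard for each of them, which confirms a conjecture of Lu and Boutilier. Finally, we find a growth condition of factorial type that is sufficient for a fully polynomial scheme and, under the almost-everywhere Exponential Time Hypothesis, necessary.

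## 1. Introduction

A ranking selects a winner from every menu of candidates. The weighted top-difference distances of Aveni, Crippa and Principi [1] compare two rankings through the menus on which their winners differ. A sequence $\boldsymbol\beta$ weighs the menus by size, and a measure $\mu$ weighs the candidates. The aggregation problem asks for a ranking of least total distance from the voters.

When large menus carry enough weight, most of the cost arises in the first few positions. Building on Lu and Boutilier [10], the authors of [1] turn this into a polynomial-time approximation scheme (PTAS). After placing majority candidates, it tries every way to fill the next
$$K=g\big(12U/(u\epsilon)\big)$$
positions, in time $O(n^{K+1}mK)$. Here $u\le\mu\le U$, and $g$ depends on $\boldsymbol\beta$. One may ask whether the exhaustive search can be avoided, and whether the ratio $U/u$ has to appear.

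We answer both questions for geometric weights, a class that contains all three applications of the scheme listed in [1]. The first $k$ positions of a nearly optimal ranking can be forced to spell out a satisfying assignment of a formula with about $k\log_2 n$ variables. Hence, under the Strong Exponential Time Hypothesis, no constant fraction of the exponent can be saved, even at the price of a polynomial in $n$, $m$ and $1/\epsilon$. The ratio $U/u$, on the other hand, can be removed from the exponent altogether.

The reduction itself needs no growth assumption. It gives NP-hardness for every efficiently computable sequence $\boldsymbol\beta\ge0$ with $\beta_2>0$. Under the almost-everywhere Exponential Time Hypothesis, it also lets us characterize which of these sequences admit a fully polynomial-time approximation scheme (FPTAS).

*Organization of the paper.* We review related work in §2 and fix notation in §3. The lower bounds are stated in §4 and the matching algorithms in §5. All proofs are in the Appendix.

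## 2. Literature Review

*Menus and rankings.* Aggregation by agreement over menus was studied by Baldiga and Green [2] and by Lu and Boutilier [10]. In the unavailable candidate model of [10], each candidate is absent independently with probability $p$. Gilbert, Portoleau and Spanjaard [5] count the menus up to a given size. Nishimura and Ok [13] count all menus and allow candidate weights. The family of [1] contains all these distances.

*Computability.* Kemeny aggregation is NP-hard [3], even with three voters [11, 15], and has a PTAS [9]. Hardness extends to menus of any bounded size [5]. The unavailable candidate model contains the Kemeny problem when $p$ is close enough to $1$, depending on the instance. Lu and Boutilier conjectured NP-hardness for their model (see [5, §2.2]). We know of no earlier hardness proof for a fixed $p$, and of no lower bound on the schemes of [1, 10]. Recent work on candidate weights gives constant-factor algorithms for the Kendall, Hamming and Ulam distances [4].

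*Techniques.* The hypotheses we use originate in [7, 8]. Encoding a group of Boolean variables by one choice is a standard device [14]. Perturbing a symmetric profile is in the spirit of McGarvey [12]. For slowly decaying position weights we reduce from the Kemeny problem, as in [5, 10]. Our algorithms restrict the dynamic program over subsets [5, 6] to a small family of sets, and they use the truncation idea of [1, 10].

## 3. Mathematical preliminaries

A ranking $\sigma$ of $[n]$ has candidate $\sigma_i$ in position $i$. We write $\sigma[i]=\{\sigma_1,\dots,\sigma_i\}$, and $U^\sigma_x$ for the prefix of $\sigma$ that ends with $x$.

A *weight sequence* is a fixed sequence $\boldsymbol\beta=(\beta_j)_{j\ge2}$ of nonnegative rationals such that $\beta_2>0$ and $\beta_j$ is computable in time polynomial in $j$. A *measure* is a vector $\mu\in\mathbb Q_{\ge0}^n$, and the *counting measure* is $\mu\equiv1$. The semimetric $\mathrm d(\sigma,\pi)$ is the sum of $\beta_{|S|}(\mu_x+\mu_y)$ over the menus $S\subseteq[n]$ whose top elements $x$ in $\sigma$ and $y$ in $\pi$ differ. Put
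$$f(t)=\sum_{l\ge1}\beta_{l+1}\binom tl,\qquad h(i)=f(n-i),\qquad \phi_i=h(i)-h(i+1),$$
with $h(i)=0$ for $i\ge n$. Both $h$ and $\phi$ are nonnegative and nonincreasing, and they are positive for $i<n$. By [1, §4.3],
$$\mathrm d(\sigma,\pi)=\sum_x\mu_x\Big(h(|U^\sigma_x|)+h(|U^\pi_x|)-2h(|U^\sigma_x\cup U^\pi_x|)\Big).\tag{1}$$
For the counting measure this becomes
$$\mathrm d(\sigma,\pi)=2\sum_x\Big(h(|U^\pi_x|)-h(|U^\sigma_x\cup U^\pi_x|)\Big).\tag{2}$$

Given a profile of $m$ voters, let $\mathbb E_v$ denote the average over the voters. Let $\operatorname{cost}(\sigma)=\mathbb E_v\,\mathrm d(\sigma,v)$, with minimum $\mathrm{OPT}$. A *scheme* takes $\epsilon\in(0,1)$ and returns a ranking of cost at most $(1+\epsilon)\mathrm{OPT}$. It is an FPTAS if it runs in time $(nm/\epsilon)^{O(1)}$. Algorithms are deterministic. We suppress polynomial factors in the bit length of the input numbers, and implicit constants may depend on $\boldsymbol\beta$.

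*Growth conditions.* For $a>1$, let $g(a)$ be the least integer $K\ge 0$ such that
$$\sum_{j\ge i+K}h(j)\le\frac{\phi_i}{a}\qquad\text{for all $n$ and $i$.}\tag{3}$$
With $t=n-i+1$, the left side equals $\sum_{j=2}^{t-K}\beta_j\binom{t-K}j$ and $\phi_i=\sum_{j}\beta_{j+2}\binom{t-2}{j}$. So $g$ is the function of [1, §6.3], and the *growth condition* imposed there says that $g$ is finite.

We call $\boldsymbol\beta$ *geometric* if $f(t+1)/f(t)\to\alpha$ for some $\alpha\in(1,\infty)$. Then $g(a)\sim\log_\alpha a$ (Lemma A.1). The three examples of [1] are geometric:

| $\beta_j$ | $f(t)$ for $t\ge1$ |
|---|---|
| $(\alpha-1)^j$ | $(\alpha-1)(\alpha^t-1)$ |
| $j+1$ | $(t+4)2^{t-1}-2$ |
| $1+(-1)^j$ | $2^t$ |

The first is the unavailable candidate model with $p=1/\alpha$. For $\alpha=2$ it is the distance of [13].

*Hypotheses.* Let $s$ be the number of variables of a formula.

- ETH: for some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta s})$.
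- Almost-everywhere ETH: for some $\delta>0$, every algorithm for 3-SAT has worst-case time at least $2^{\delta s}$ for all large $s$.
- SETH: for every $\delta>0$ there is an $r$ such that $r$-SAT cannot be decided in time $O(2^{(1-\delta)s})$.

Formulas have no empty or repeated clauses.

## 4. Lower bounds

### 4.1. A reduction for all weight sequences

All our lower bounds come from one statement. It says that any accuracy sufficient to resolve position $k$ is also sufficient to solve a search problem with nearly $n^k$ possibilities, provided $k$ is small compared with $n$.

**Theorem 1.** *For every $r\ge3$ there is an integer $c$ such that the following holds for every weight sequence. Let $\Psi$ be an $r$-CNF formula with $s\ge2$ variables, let $1\le k\le s$, and let $n\ge2$ satisfy*
$$n\ge2^{s/k}(s\log_2n)^c.$$
*Put $\epsilon=n^{-c}h(k)/h(1)$. In time polynomial in $n$, one can construct a profile with $n$ candidates and at most $n^c$ voters, and decide whether $\Psi$ is satisfiable from any ranking of cost at most $(1+\epsilon)\mathrm{OPT}$ for the counting measure.*

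The proof distinguishes two cases. If $h$ decays slowly after position $k$, the distance is almost a multiple of the Kendall distance on some long interval of positions. Otherwise we use candidates that represent partial assignments. An inclusion–exclusion construction then penalizes each set of incompatible candidates at the position where its last member appears.

### 4.2. Exact aggregation

**Corollary 2.** *For every weight sequence, computing an optimal ranking for the counting measure is NP-hard. In particular, this holds in the unavailable candidate model for every fixed rational $p\in(0,1)$.*

### 4.3. The exponent of approximation schemes

**Theorem 3.** *Let $\boldsymbol\beta$ be a geometric weight sequence, and let $\mu$ be the counting measure.*

1. *Under SETH, there is no $\delta>0$ for which a scheme runs in time $n^{(1-\delta)g(1/\epsilon)}(nm/\epsilon)^{O(1)}$.*
2. *Under ETH, no scheme runs in time $2^{o(\log^2(1/\epsilon))}(nm)^{O(1)}$.*

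For bounded $U/u$, the exponent in [1] is $g(1/\epsilon)+O(1)$ by Lemma A.1. So part 1 matches it, including the leading constant.

## 5. Matching approximation schemes

### 5.1. Arbitrary measures

The exponent in Theorem 3(1) can be attained with no restriction on the range of $\mu$.

**Theorem 4.** *If a weight sequence satisfies the growth condition, there is a scheme for arbitrary measures that runs in time $n^{g(1/\epsilon)}(nm/\epsilon)^{O(1)}$.*

Truncating the ranking does not suffice here, since heavy candidates can make every position matter. We instead truncate the interaction between each prefix of the output and the prefixes of the voters. On the stretches where this interaction is negligible, the candidates can be sorted by weight.

### 5.2. The counting measure

The second bound in Theorem 3 is attained as well.

**Proposition 5.** *If a weight sequence satisfies the growth condition, there is a scheme for the counting measure that runs in time $2^{O(\log^2(2/\epsilon))}(nm)^{O(1)}$.*

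### 5.3. Fully polynomial schemes

Consider the following condition:
$$\text{there is an integer }\kappa\ge1\text{ such that } f(t)\ge t\,f(t-\kappa)\text{ for all }t\ge\kappa.\tag{F}$$

**Theorem 6.** *Let $\boldsymbol\beta$ be a weight sequence.*

1. *If (F) holds, there is an FPTAS for arbitrary measures.*
2. *If (F) fails, then under almost-everywhere ETH there is no FPTAS, even for the counting measure. If $f(t+1)/f(t)=t^{o(1)}$, ordinary ETH suffices.*

For example, $\beta_j=j!$ satisfies (F) with $\kappa=1$. Its aggregation problem is therefore NP-hard and has an FPTAS.

**Discussion on the lower bounds.** The hard instances have a growing number of voters, and $\epsilon$ tends to zero with $n$. In Theorem 3(1) we even have $\log(1/\epsilon)\gg\log n$, which is why that statement is consistent with Proposition 5. The almost-everywhere hypothesis enters Theorem 6 only because the inequality in (F) may fail on a very sparse set of integers.

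## 6. Future research

We do not know whether Proposition 5 extends to arbitrary measures. It would also be interesting to determine how few voters suffice for Theorem 3. Finally, [1] asks for practical algorithms whose guarantee does not deteriorate with $\mu$. Theorem 4 removes the range of $\mu$ from both the guarantee and the exponent, but its polynomial factor is large, and we make no claim of practicality.

## Appendix

### A. Toolkit lemma

Write $\nabla h(i)=h(i)-h(i+1)$ and $\beta_1=0$.

**Lemma A.1.**

1. *If $i+e\le n$, then $\nabla^eh(i)=\sum_{l\ge e}\beta_{l+1}\binom{n-i-e}{l-e}\ge0$.*
2. *We have $g(ab)\le g(a)+g(b)$. Hence, under the growth condition, $g(a)=O(\log a)$ for $a\ge2$.*
3. *If $\boldsymbol\beta$ is geometric with limit $\alpha$, then $g$ is finite and $g(a)\sim\log_\alpha a$ as $a\to\infty$.*

*Proof.* Part 1 follows from Pascal's identity. For part 2, applying (3) twice gives
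$$\sum_{j\ge i+g(a)+g(b)}h(j)\le\frac{\phi_{i+g(a)}}b\le\frac{h(i+g(a))}b\le\frac{\phi_i}{ab}.$$

For part 3, fix $\alpha'\in(1,\alpha)$. Uniformly in $t\ge1$ and $0\le j\le t$, we have $f(t-j)=O(\alpha'^{-j})f(t)$ and $f(t)=O(f(t)-f(t-1))$. So the left side of (3) is $O(\alpha'^{-K})\phi_i$, and $g(a)\le\log_{\alpha'}a+O(1)$. Conversely, letting $n\to\infty$ in $h(1+g(a))\le h(1)/a$ gives $g(a)\ge\log_\alpha a$. ∎

### B. Proofs in §4

#### Proof of Theorem 1

By the NP-hardness of Kemeny aggregation [3], we can compute from $\Psi$ a profile of $m'$ voters on a set $Y$ of $a$ candidates whose least total Kendall distance determines whether $\Psi$ is satisfiable. Every total Kendall distance in this profile is an integer at most $Z:=m'a^2=s^{O(1)}$. Set
$$L=4Z(3r+7)\lceil\log_2n\rceil,\qquad D=k+aL.$$
Then $D\le(s\log_2n)^{O(1)}$, with an exponent depending only on $r$. Choose $c\ge3r+6$ large enough that
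$$n\ge6kD^2\,2^{s/k}\qquad\text{and}\qquad n\ge r2^r.\tag{4}$$
In particular, $r\le D\le n/2$ and $n\ge4Z$.

**Case 1: $h(D)>n^{-3r-6}h(k)$.**

We have $\phi_D\ge h(D)/n>n^{-3r-7}\phi_k$. So some $p\in\{k,k+a,\dots,D-a\}$ satisfies
$$\phi_p\le n^{(3r+7)/L}\phi_{p+a}\le2^{1/(4Z)}\phi_{p+a}.$$
Place each voter's ranking of $Y$ in positions $p+1,\dots,p+a$. Fill the other positions with new candidates, identically for all voters.

For any ranking $\sigma$, voter $v$ and $x\in Y$, let $I_x=(U_x^\sigma\setminus U^v_x)\cap Y$. Since $U^v_x\cup I_x\subseteq v[p+a]$,
$$h(|U^v_x|)-h(|U^v_x\cup U^\sigma_x|)\ge\phi_{p+a}|I_x|.$$
The sum of the $|I_x|$ is the Kendall distance $\mathrm d_K(\sigma|_Y,v|_Y)$. By (2),
$$\mathrm d(\sigma,v)\ge2\phi_{p+a}\,\mathrm d_K(\sigma|_Y,v|_Y).$$
If $\sigma$ puts the new candidates where the voters do, the same formula gives $\mathrm d(\sigma,v)\le2\phi_p\,\mathrm d_K(\sigma|_Y,v|_Y)$.

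Thus a $(1+\epsilon)$-approximate ranking restricts to a ranking of $Y$ that solves the Kemeny problem within the factor
$$(1+\epsilon)2^{1/(4Z)}\le \exp\big(1/(2Z)\big)<1+1/Z.$$
By integrality this restriction is optimal, and it decides $\Psi$.

**Case 2: $h(D)\le n^{-3r-6}h(k)$.**

Put $\gamma=h(k)/(2n^r)$. We first show that
$$\nabla^eh(k)\ge\gamma\qquad(1\le e\le r).\tag{5}$$
For $l\ge r$ we have $\binom{n-k}l\le n^r\binom{n-k-e}{l-e}$. For $l<r$ we have $\binom{n-k}l\le n^r\le n^r\binom{n-D}l$. Summing with weights $\beta_{l+1}$ gives $h(k)\le n^r\nabla^eh(k)+n^rh(D)$, and (5) follows.

*Candidates.* Add unused variables and split the variables into $k$ groups of size $\lceil s/k\rceil$. For each group and each assignment to it, create $D$ candidates. Let $X$ be the set of these candidates, and let $J$ consist of $n-|X|$ further ones. By (4), $|J|\ge2D|X|$.

A *conflict* is a subset of $X$ of one of two kinds:

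- two candidates from the same group;
- at most $r$ candidates from distinct groups whose assignments together falsify a clause.

Call a ranking $\sigma$ *successful* if $\sigma[k]$ is a subset of $X$ containing no conflict. In that case $\sigma[k]$ has one candidate from each group and describes a satisfying assignment. It therefore suffices to construct a profile in which, if $\Psi$ is satisfiable, every $(1+\epsilon)$-approximate ranking is successful.

*Voters.* A *template* is a word of length $r$ whose letters are blanks or distinct members of $X$. There are at most $n^r$ templates.

Fix a cyclic order on $J$. The *block* of a template has one voter for each of the $|J|$ rotations of this order. That voter begins with the template, with its blanks filled by the first elements of the rotation. The voter then lists the rest of the rotation, and finally the rest of $X$.

For each conflict $E$ and each $x\in E$, fix a listing of $E$ that ends with $x$, and append blanks to reach length $r$. For $T\subseteq E$, let $w(E,x,T)$ be this template with the members of $T$ replaced by blanks. By (4), there are at most $n^{r+1}$ triples $(E,x,T)$.

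The profile has two parts.

- The *main blocks*: each template $w$ is used
$$n^{r+1}-\sum_{(E,x,T):\,w(E,x,T)=w}(-1)^{|T|}$$
times. These numbers are nonnegative, and their sum $R_0$ is at most $2n^{2r+1}$.
- The *supporting blocks*: for each $x\in X$, the template consisting of $x$ followed by blanks is used $M=n^{2r+3}$ more times.

There are $R\le n^{2r+4}$ blocks in all, hence at most $n^{2r+5}$ voters.

*The truncated score.* By (1), $\operatorname{cost}(\sigma)=2\sum_ih(i)-2W(\sigma)/R$, where
$$W(\sigma)=\frac1{|J|}\sum_v\sum_{i=1}^nh\big(|\sigma[i]\cup U^v_{\sigma_i}|\big).$$
Let $\widetilde W$ retain only the terms with $i\le D$ and $\sigma_i\in v[D]$. Each omitted term is at most $h(D)$, so
$$0\le W(\sigma)-\widetilde W(\sigma)\le Rn\,h(D)\le n^{-r-1}h(k)\le\gamma/2.\tag{6}$$
Call $\sigma$ *clean* if $\sigma[D]\subseteq X$.

**Claim 1.** *Let $i\le D$ be the first position in which $\sigma$ has a member of $J$. Let $\sigma'$ be a clean ranking that agrees with $\sigma$ before position $i$. Then $\widetilde W(\sigma')\ge\widetilde W(\sigma)+h(i)$.*

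*Proof.* The terms with index below $i$ agree. Consider an index $j$ with $i\le j\le D$, in either ranking. The main blocks contribute between $0$ and $R_0h(i)$. If the candidate in position $j$ is in $X$, the supporting blocks contribute exactly $Mh(j)$. If it is in $J$, it lies in the top $D$ positions of at most $D$ voters per block. The supporting blocks then contribute at most $M|X|Dh(j)/|J|\le Mh(j)/2$. Therefore
$$\widetilde W(\sigma')-\widetilde W(\sigma)\ge(M/2-DR_0)h(i)\ge h(i).\qquad∎$$

For $1\le e\le r$, put $\lambda_{e,i}=\nabla^eh(i)$ if $i<D$, and $\lambda_{e,D}=\nabla^{e-1}h(D)$. These numbers are nonnegative by Lemma A.1.

**Claim 2.** *There is a number $W_0$ such that every clean ranking satisfies*
$$\widetilde W(\sigma)=W_0-\sum_{i=1}^D\ \sum_{\text{conflicts }E\subseteq\sigma[i]}\lambda_{|E|,i}.\tag{7}$$

*Proof.* Let $S_w$ be the contribution to $\widetilde W(\sigma)$ of one block with template $w$. It has a term $h(i+\nu)$ for each $i\le D$ such that $\sigma_i$ occurs in $w$. Here $\nu$ counts the letters before $\sigma_i$ in $w$, blanks included, that are not in $\sigma[i]$.

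By symmetry under permutations of $X$, the sum $\sum_wS_w$ is the same for all clean rankings. The supporting blocks contribute the constant $M\sum_{i\le D}h(i)$. It remains to compute
$$\sum_{T\subseteq E}(-1)^{|T|}S_{w(E,x,T)}$$
for a conflict $E$ and $x\in E$.

The terms of any $y\ne x$ cancel between $T$ and $T\triangle\{x\}$, because $x$ is listed last. Let $p$ be the position of $x$ in $\sigma$. If $p>D$, nothing is left. Otherwise the terms of $x$ give
$$\sum_{T\subseteq E\setminus\{x\}}(-1)^{|T|}\,h\big(p+|T\cup(E\setminus\sigma[p])|\big).$$
If some $y\in E$ lies outside $\sigma[p]$, this vanishes on pairing $T$ with $T\triangle\{y\}$. If $E\subseteq\sigma[p]$, it equals $\nabla^{|E|-1}h(p)=\sum_{i=p}^D\lambda_{|E|,i}$. So only the last member of $E$ in $\sigma$ contributes, and summing over $E$ gives (7). ∎

*Conclusion.* Suppose that $\Psi$ has a satisfying assignment. Let $\sigma^*$ fill its first $D$ positions by cycling through the $k$ groups, each time taking a new candidate that agrees with this assignment.

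For each $i\le D$, the set $\sigma^*[i]$ has no conflict of the second kind. It is spread as evenly as possible over the groups, so it has the fewest conflicts of the first kind among the $i$-element subsets of $X$. Thus $\sigma^*$ minimizes every inner sum in (7) simultaneously, and its inner sum for $i=k$ is zero. By (5), every clean unsuccessful ranking $\sigma$ satisfies
$$\widetilde W(\sigma)\le\widetilde W(\sigma^*)-\gamma.$$

The same inequality holds for an unsuccessful ranking that is not clean. To see this, apply Claim 1. If $i\le k$, then $h(i)\ge\gamma$. If $i>k$, then $\sigma'$ is clean and unsuccessful.

By (6), every unsuccessful ranking therefore satisfies
$$\operatorname{cost}(\sigma)-\operatorname{cost}(\sigma^*)\ge\frac\gamma R\ge\frac{h(k)}{2n^{3r+4}}>2n\,h(1)\,\epsilon\ge\epsilon\operatorname{cost}(\sigma^*).$$
Hence every $(1+\epsilon)$-approximate ranking is successful. ∎

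#### Proof of Corollary 2

Apply Theorem 1 with $r=3$, $k=s$ and $n=s^{c+1}$. Its hypothesis holds for all large $s$. ∎

#### Proof of Theorem 3

For part 1, suppose that such a scheme exists for some $\delta\in(0,1)$, and fix any $r\ge3$. Take
$$k=\lceil s^{2/3}\rceil,\qquad n=2^{\lceil s/k\rceil}s^{2c}.$$
Theorem 1 applies for large $s$, and $\log_2n\sim s^{1/3}$. Since $\boldsymbol\beta$ is geometric, $h(1)/h(k)=\alpha^{(1+o(1))k}$. Hence $\log_\alpha(1/\epsilon)\sim k$, and Lemma A.1 gives $g(1/\epsilon)\sim k$. Also $nm/\epsilon=2^{o(s)}$. The scheme thus decides $r$-SAT in time $2^{(1-\delta+o(1))s}$ for every $r$, contradicting SETH.

For part 2, take $r=3$, $k=\lceil\sqrt s\rceil$ and the same formula for $n$. Then $\log(nm)=O(\sqrt s)$ and $\log(1/\epsilon)=\Theta(\sqrt s)$. The scheme would decide 3-SAT in time $2^{o(s)}$. ∎

### C. Proofs in §5

We begin with two lemmas that hold for every weight sequence and every measure. Put $\eta=\epsilon/10$. For a candidate $x$ and a set $A\ni x$, define
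$$b_x=\mathbb E_v\,h(|U^v_x|),\qquad c_x(A)=b_x+h(|A|)-2\,\mathbb E_v\,h(|A\cup U^v_x|).$$
We call $c_x(U^\sigma_x)$ the *charge* of $x$ in $\sigma$. By (1), $\operatorname{cost}(\sigma)=\sum_x\mu_xc_x(U^\sigma_x)$. Moreover,
$$c_x(A)\ge0,\qquad |c_x(A)-b_x|\le h(|A|).\tag{8}$$
For $z\in A$ and $y\notin A$,
$$c_z(A\cup\{y\})-c_z(A)=-\phi_{|A|}+2\,\mathbb E_v\Big[\mathbf 1\{y\notin U^v_z\}\,\phi_{|A\cup U^v_z|}\Big].\tag{9}$$

A candidate $x$ is *dormant at position $i$* if $h(i)\le\eta b_x$, and *active* there otherwise. When no position is mentioned, we mean its current one.

Suppose that $\sigma_i$ is active and that $y\notin\sigma[i]$ is dormant at position $i$. Removing $y$ and reinserting it in position $i$ is a *promotion* if it increases the charge of no candidate that was active before the move. A ranking is *stable* if it allows no promotion.

**Lemma C.1.** *Some stable ranking has cost at most $\frac{1+\eta}{1-\eta}\mathrm{OPT}$.*

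*Proof.* Apply promotions to an optimal ranking for as long as possible. Dormant candidates stay dormant. Active candidates never move up, and each promotion moves at least one of them down. So the process ends.

A candidate that is active at the end has never had its charge increased. Any other candidate $x$ has final charge at most $(1+\eta)b_x$, by (8). At the first moment when $x$ was dormant, its charge was at least $(1-\eta)b_x$ and at most its initial charge. So no charge grows by more than the stated factor. ∎

Fix such a stable ranking $\sigma$ for the analysis. A position $i$ is *critical* if $x=\sigma_i$ is active and some voter $v$, called a *witness*, satisfies
$$h(|\sigma[i]\cup U^v_x|)>\eta\big(h(i)+h(|U^v_x|)\big).\tag{10}$$
A family $\mathcal F$ of subsets of $[n]$ is *adequate* if it contains $\emptyset$, $[n]$, and both $\sigma[i-1]$ and $\sigma[i]$ for every critical $i$.

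We form an acyclic graph on $\mathcal F$ with two kinds of arcs.

- A *step* $A\to A\cup\{x\}$, where $x\notin A$, has length $\mu_x(c_x(A\cup\{x\})-b_x)$.
- A *jump* $A\to A'$, where $A\subsetneq A'$, has length $\sum_j\mu_{y_j}h(|A|+j)$. Here $y_1,y_2,\dots$ lists $A'\setminus A$ from lightest to heaviest.

Ties in weight are always broken by one fixed order. The *value* of a path from $\emptyset$ to $[n]$ is its length plus $\sum_x\mu_xb_x$.

**Lemma C.2.** *Every path from $\emptyset$ to $[n]$ lists a ranking whose cost is at most the value of the path. If $\mathcal F$ is adequate, some path has value at most $(1+6\eta)\mathrm{OPT}$.*

*Proof.* The first assertion follows from (8). If $i$ is not critical and $x=\sigma_i$, then
$$c_x(\sigma[i])\ge(1-2\eta)(b_x+h(i)).$$
For dormant $x$ this follows from (8). For active $x$ it follows by averaging the negation of (10).

Now follow $\sigma$, taking steps at the critical positions and jumps between them. Since $h$ is nonincreasing, sorting the candidates within a jump does not increase its length. So this path has value at most
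$$\frac{\operatorname{cost}(\sigma)}{1-2\eta}\le\frac{1+\eta}{1-3\eta}\,\mathrm{OPT}\le(1+6\eta)\mathrm{OPT}.\qquad∎$$

#### Proof of Theorem 4

Set
$$K=g(1/\eta),\qquad K_0=g(4),\qquad K_1=g(m/\eta),\qquad K_2=g(4mn/\eta).$$
By Lemma A.1, $K\le g(1/\epsilon)+O(1)$, and all four numbers are $O(\log(nm/\epsilon))$. In this proof, *polynomial* means $(nm/\epsilon)^{O(1)}$.

A *core* is a set $v[i]\setminus(P_1\cup P_2\cup P_3)$, where $v$ is a voter, $0\le i\le n$, and:

- $P_1$ is a subset of the last $K_1$ entries of $v[i]$;
- $P_2\subseteq v[i]\setminus B'$ for some voter's prefix $B'$ with $|v[i]\setminus B'|<2K+2K_0$;
- $|P_3|\le K_0$.

The cores can be listed in polynomial time, and they include $\emptyset$ and $[n]$.

**Claim 3.** *Let $i$ be critical with witness $v$, and let $A=\sigma[i]$. Then $|A\setminus v[i]|<K$, and both $A\cap v[i]$ and $\sigma[i-1]\cap v[i]$ are cores.*

*Proof.* Put $B=U^v_{\sigma_i}$. By (3) and (10), $|A\cup B|<\min(|A|,|B|)+K$. Since $v[i]$ either contains $B$ or is contained in it,
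$$|A\setminus v[i]|=|v[i]\setminus A|<K.$$

Let $P_1$ consist of the members of $v[i]\setminus A$ among the last $K_1$ entries of $v[i]$, and let $P$ consist of the other members. It suffices to write $P=P_2\cup P_3$ with $P_2$ as in the definition and $|P_3|<K_0$. For the second core we may then add $\sigma_i$ to $P_3$. We may assume that $P\ne\emptyset$.

Every $y\in P$ has $b_y\ge h(i-K_1)/m\ge h(i)/\eta$, so it is dormant at position $i$. Since $y$ cannot be promoted there, (9) shows that $y$ lies below some position $j\ge i$ such that $z=\sigma_j$ is active and
$$2\,\mathbb E_w\,\phi_{|\sigma[j]\cup U^w_z|}>\phi_j.\tag{11}$$
Take the first $j\ge i$ with these two properties, and put $A'=\sigma[j]$. Then $A\subseteq A'$ and $P\cap A'=\emptyset$.

A voter $w$ with $|U^w_z\setminus A'|\ge K_0$ has $\phi_{|A'\cup U^w_z|}\le\phi_j/4$. By (11), more than a third of the voters therefore have $|U^w_z\setminus A'|<K_0$.

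A voter $w$ with $|U^w_z|\le j-K-K_0$ has $h(|U^w_z|)\ge4h(j)/\eta$. Since $z$ is active, fewer than a quarter of the voters are of this kind.

So some prefix $B'=U^w_z$ has $|B'\setminus A'|<K_0$ and $|B'|>j-K-K_0$. It follows that $|A'\setminus B'|<K+2K_0$, and hence
$$|v[i]\setminus B'|\le|v[i]\setminus A|+|A'\setminus B'|<2K+2K_0.$$
Take $P_2=P\setminus B'$ and $P_3=P\cap B'\subseteq B'\setminus A'$. ∎

*An adequate family.* Let $\Lambda$ be the least cost of a voter's own ranking. By the triangle inequality, $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$. Let $\mathcal F$ consist of the disjoint unions $A=C\sqcup Q$ such that $C$ is a core, $|Q|<K$, and
$$\mu_y\,\phi_{|A|+1}\le2m\Lambda\qquad\text{for all }y\in Q.\tag{12}$$
We can list $\mathcal F$ in time $n^K$ times a polynomial. Fix one such representation for each member.

To see that $\mathcal F$ is adequate, let $i$ be critical with witness $v$, and let $y\in\sigma[i]\setminus v[i]$. The term of $y$ in (1) gives
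$$\mu_y\phi_i\le\mathrm d(\sigma,v)\le m\operatorname{cost}(\sigma)\le2m\Lambda.$$
Together with Claim 3 and $\phi_{i+1}\le\phi_i$, this puts both $\sigma[i-1]$ and $\sigma[i]$ in $\mathcal F$.

*Reducing the number of jumps.* Examining all pairs in $\mathcal F$ would double the exponent, so we group the sources of jumps.

Fix a core $C'$. For $A=C\sqcup Q\in\mathcal F$, let $\Gamma$ consist of the $K+K_2$ lightest members of $C'\setminus C$, or of all its members if there are fewer. Let $y$ be the heaviest member of $Q\cap C'$, or a null symbol if there is none. The *signature of $A$ relative to $C'$* is
$$\big(C,\ |Q|,\ Q\setminus C',\ Q\cap\Gamma,\ y\big).$$

Consider a target $A'=C'\sqcup Q'$. We have $A\subsetneq A'$ exactly when $C\subseteq A'$, $Q\setminus C'\subseteq Q'$ and $|C|+|Q|<|A'|$. This depends only on the signature. The signatures with this property can be listed in polynomial time, since $Q'$ and $\Gamma$ have polynomially many subsets.

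**Claim 4.** *If $A,\widetilde A\subsetneq A'$ have the same signature relative to $C'$, the lengths of their jumps to $A'$ differ by at most $\eta\,\mathrm{OPT}/n$.*

*Proof.* Assume that $A\ne\widetilde A$. The sets $A'\setminus A$ and $A'\setminus\widetilde A$ have equal size. They differ only in members of $(C'\setminus C)\setminus\Gamma$ that are no heavier than $y$. In particular $|\Gamma|=K+K_2$, and both sets contain $\Gamma\setminus Q$, which has at least $K_2$ members.

The two sorted lists therefore agree in their first $K_2$ entries. They also agree in all entries heavier than $y$, which occupy the same positions. By (3) and (12), the lengths differ by at most
$$\mu_y\sum_{j\ge|A|+1+K_2}h(j)\le\frac{\eta\,\mu_y\phi_{|A|+1}}{4mn}\le\frac{\eta\Lambda}{2n}\le\frac{\eta\,\mathrm{OPT}}n.\qquad∎$$

*The algorithm.* Process $\mathcal F$ by increasing size, storing for each set one path from $\emptyset$ to that set. For each core $C'$ and each signature relative to it, keep in a dictionary the processed set whose stored path is shortest. To process $A'=C'\sqcup Q'$, try all steps into $A'$, and try the jump from the dictionary entry of each compatible signature. Store the shortest resulting path, and update the dictionaries.

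This takes polynomial time per set. By Claim 4 and induction, the path stored for $A$ is longer than a shortest one by at most $|A|\,\eta\,\mathrm{OPT}/n$. By Lemma C.2, the ranking obtained at $[n]$ has cost at most $(1+7\eta)\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$. ∎

#### Proof of Proposition 5

As in [1, 10], we first remove majority candidates. If more than half of the voters rank $x$ first, then $x$ is an optimal choice from every menu containing it. So some optimal ranking begins with $x$. The cost of a ranking that begins with $x$ is a nonnegative constant plus its cost in the instance without $x$. It therefore suffices to approximate that smaller instance.

We may thus assume that $n\ge2$ and that there is no majority candidate. Every ranking then disagrees about the first position with at least half of the voters, so (2) gives $\mathrm{OPT}\ge\phi_1$. Also $\sum_ih(i)=O(\phi_1)$, because $\sum_{j>g(4)}h(j)\le\phi_1$ and $h(1)\le(g(4)+1)\phi_1$.

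Let $\theta\in(0,1)$ and $K=g(1/\theta)$. If $n\le K$, try all rankings. Otherwise, note that minimizing the cost amounts to maximizing
$$\mathbb E_v\sum_ih(|\sigma[i]\cup U^v_{\sigma_i}|).$$
Retain only the terms with $i\le K$ and $\sigma_i\in v[K]$. This changes the score by at most $2\sum_{j>K}h(j)\le2\theta\phi_1$.

Call a candidate *popular* if it lies in $v[K]$ for the first voter, or for at least a fraction $\theta/K$ of the voters. There are between $K$ and $K+K^2/\theta$ popular candidates.

In the first $K$ positions of an optimal ranking, replace the unpopular candidates by unused popular ones. For all but a fraction $\theta$ of the voters, $v[K]$ contains no replaced candidate. The truncated score of such a voter does not decrease, since each retained term is $h(i+|U^v_{\sigma_i}\setminus\sigma[i]|)$ with $U^v_{\sigma_i}\subseteq v[K]$. The loss is therefore at most $\theta\sum_ih(i)=O(\theta\phi_1)$.

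Trying all lists of $K$ popular candidates, completed arbitrarily, thus gives cost $(1+O(\theta))\mathrm{OPT}$. Take $\theta$ to be a small constant multiple of $\epsilon$. The number of lists is at most $(K+K^2/\theta)^K=2^{O(\log^2(2/\epsilon))}$. ∎

#### Proof of Theorem 6

*Part 1.* By Lemma C.2 it suffices to list an adequate family in time $(nm/\epsilon)^{O(1)}$.

The *height* of a candidate in a ranking is the number of candidates below it. For $1\le t<n$, let $T=T(t)$ be the largest integer at most $n-1$ with $f(T)\le4f(t)/\eta$. Let $H_t$ be the set of candidates that have height at most $T$ for more than a quarter of the voters. Then $T\ge t$ and $|H_t|<4(T+1)\le8T$.

Let $i$ be critical, $A=\sigma[i]$ and $t=n-i$. We claim that $[n]\setminus A\subseteq H_t$. Suppose that $y\notin A\cup H_t$. Then $b_y\ge3f(t)/\eta$, so $y$ is dormant at position $i$. An active candidate $z$ in position $i$ or later has $b_z<f(t)/\eta$, so its height exceeds $T$ for fewer than a quarter of the voters. Hence at most half of the voters rank $z$ above $y$. By (9), moving $y$ to position $i$ is a promotion. This contradicts stability and proves the claim.

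Let $v$ be a witness for $i$, and put $B=U^v_{\sigma_i}$, $t'=n-|B|$ and $u=n-|A\cup B|$. By (10),
$$1\le u\le\min(t,t'),\qquad f(u)>\eta\max\big(f(t),f(t')\big).\tag{13}$$
The complement of $A$ consists of $u$ members of $[n]\setminus B$ and $t-u$ members of $H_t$.

We list all sets of this form, over all voters' prefixes $B$ and all $t,u$ satisfying (13). We add their one-element deletions, as well as $\emptyset$ and $[n]$. The resulting family is adequate, and it remains to bound its size.

Fix $B,t,u$. By (13), $t'\le T$. So the number of choices is at most
$$\binom{t'}{t'-u}\binom{|H_t|}{t-u}\le(8T)^{2(T-u)}.$$
This is bounded by a constant if $T\le3$. Otherwise put $j=\lfloor(T-u)/(2\kappa)\rfloor$. Applying (F) $j$ times gives
$$(T/2)^jf(u)\le f(T)\le4f(t)/\eta\le4f(u)/\eta^2.$$
Since $8T\le(T/2)^5$ and $T-u\le2\kappa(j+1)$,
$$(8T)^{2(T-u)}\le(T/2)^{20\kappa(j+1)}\le(2n/\eta^2)^{20\kappa},$$
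as required.

*Part 2.* Suppose that an FPTAS exists for the counting measure. Fix an integer $k\ge1$, and call $n>k$ *good* if $f(n-1)\le n\,f(n-k)$.

If (F) fails, then for every $\kappa\ge k$ some $t\ge\kappa$ has $f(t)<t\,f(t-\kappa)$, and $n=t+1$ is good. So there are infinitely many good integers. If $f(t+1)/f(t)=t^{o(1)}$, all large integers are good.

Given a 3-CNF formula with $s$ variables, search for a good $n$ in the interval $[2^{2s/k},2^{2(s+1)/k})$. If there is one and $s$ is large, Theorem 1 applies with $\epsilon\ge n^{-c-1}$. We then decide the formula by running the FPTAS with accuracy $n^{-c-1}$. Otherwise we use exhaustive search.

This algorithm is always correct. Whenever the interval contains a good integer, it runs in time $O(2^{C_0s/k})$, where $C_0$ does not depend on $k$. That happens for infinitely many $s$ if (F) fails, and for all large $s$ if $f(t+1)/f(t)=t^{o(1)}$. Since $k$ is arbitrary, this contradicts almost-everywhere ETH in the first case and ETH in the second. ∎
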